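# Twice Differentiable Spectral Functions: Dimension-Free Remainders and Self-Concordance

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lewis and Sendov proved that a spectral function $F=f\circ\lambda$ is twice differentiable at a symmetric matrix $A$ exactly when the symmetric function $f$ is twice differentiable at $\lambda(A)$. We prove a quantitative form of their theorem. Suppose the Hessian of $f$ at $\lambda(A)$ is positive definite, and measure errors in the norms defined by the Hessians at that one point. A linear-plus-quadratic bound on the error in linearizing $\nabla f$, valid on the domain of $f$, then passes to $\nabla F$ near $A$. The loss is an absolute constant, independent of the dimension, the eigenvalue gaps and the conditioning.

Two consequences follow. With no assumption on the sign of the Hessian, every concave rate of twice differentiability passes from the Euclidean norm to the Frobenius norm, up to an absolute constant. And if $f$ is self-concordant, then so is $11F$, in every dimension. For $2\times2$ matrices the best such factor is exactly $2$.

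**Keywords:** spectral function, Hessian, remainder estimate, self-concordant barrier, Newton's method, eigenvalue optimization.

**2020 Mathematics Subject Classification:** 47A55, 15A18, 90C22, 90C51

## 1 Introduction

Let $\lambda(A)$ list the eigenvalues of a real symmetric $n\times n$ matrix $A$, and let $f$ be a function of $n$ variables that is unchanged by permutations. The composition $F=f\circ\lambda$ is called a *spectral function*. The barrier $-\log\det$ of semidefinite programming is the best known example.

The function $F$ inherits convexity [3] and differentiability [9] from $f$. Lewis and Sendov [10] proved the same for twice differentiability at a point, and for continuity of the Hessian there, and they computed the Hessian. Quadratic expansions are treated in [11], and twice epi-differentiability in [4]. The classes $C^k$ and $C^{k,\alpha}$ are treated in [1], [17], [16] and [5], and formulae for higher derivatives appear in [15]. None of these statements bounds the second-order remainder uniformly in $n$. Uniform estimates are known for the Lipschitz constant of the gradient in the Frobenius norm [2], and for special functions such as $\operatorname{tr}|A|^p$ [14].

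The analysis of Newton's method needs the size of the remainder, measured in the norm that the Hessian itself defines. Self-concordance [12] is the standard condition of this kind. Whether it passes from $f$ to $F$ is a question attributed to Tunçel, and Peña and Sendov [13] studied the case $n=2$. We know of no earlier result covering all symmetric self-concordant functions when $n\ge3$.

Suppose $\nabla^2f(a)$ is positive definite at $a=\lambda(A)$, and write $\|\cdot\|_*$ for its dual norm. Put

$$r(x)=\nabla f(x)-\nabla f(a)-\nabla^2f(a)(x-a),\qquad s(x)=\langle\nabla f(x)-\nabla f(a),x-a\rangle .$$

Define $R(B)$, $S(B)$ and a dual norm in the same way from $F$ and $A$. Our main result, Theorem 3.2, assumes that

$$s\ge0\quad\text{and}\quad\|r\|_*\le\varepsilon\sqrt s+Ls\qquad\text{on the domain of }f,$$

where $0\le\varepsilon\le1$ and $L\ge0$. It concludes that

$$\|R\|_*\le C\big(\varepsilon\sqrt S+LS\big)\qquad\text{wherever }L\sqrt S\le1/24,$$

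with $C$ absolute. Second derivatives are needed at the point $a$ only.

Adding a large multiple of $|x|^2$ to $f$ removes the positivity assumptions and gives a Euclidean estimate. That estimate contains both main theorems of [10] (Section 4). Self-concordant functions satisfy the hypothesis with $\varepsilon=0$ and $L=1$, and in Section 5 we obtain the explicit factor $11$ for them. Section 6 shows that some factor is necessary.

Two ideas are borrowed. Averaging over permutations by Birkhoff's theorem goes back to Hoffman and Wielandt [7]. Lemma 5.1 is suggested by viewing the graph of a gradient as a submanifold of an indefinite space, as in Hildebrand's work [6]. We prove that lemma but do not claim it as new.

## 2 Notation and preliminary results

We write $\mathbb S^n$ for the symmetric matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. The Euclidean and Frobenius norms are both $|\cdot|$, and the operator norm is $|\cdot|_{\rm op}$. The matrix $\operatorname{Diag}x$ has diagonal $x$, the vector $\operatorname{diag}H$ is the diagonal of $H$, and $\circ$ is the entrywise product. With $e^1,\dots,e^n$ the standard basis, $e_{ij}=e^i-e^j$. The letter $P$ denotes a permutation matrix, and $C$ denotes an absolute constant that may change from line to line. A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$. It satisfies

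$$\omega(\tau)\le\omega(t)(1+\tau/t)\qquad(\tau\ge0,\ t>0).\tag{1}$$

Throughout, $\Omega\subset\mathbb R^n$ is open and invariant under permutations, $f:\Omega\to\mathbb R$ is symmetric and differentiable, and $F=f\circ\lambda$. Thus $\nabla f(Px)=P\nabla f(x)$. We use the following theorem of Lewis [9].

**Lemma 2.1** *The function $F$ is differentiable on $\lambda^{-1}(\Omega)$. For $x\in\Omega$ and orthogonal $U$,*

$$\nabla F\big(U(\operatorname{Diag}x)U^T\big)=U\big(\operatorname{Diag}\nabla f(x)\big)U^T .$$

Fix a point $a\in\Omega$ at which $f$ is twice differentiable. Put $y=\nabla f(a)$ and $Q=\nabla^2f(a)$. If $Pa=a$, then $Py=y$ and $PQ=QP$. As in [10], define $\mathcal A_{ii}=0$ and, for $i\ne j$,

$$\mathcal A_{ij}=\begin{cases}\dfrac{y_i-y_j}{a_i-a_j},&a_i\ne a_j,\\[2mm] \tfrac12\langle e_{ij},Qe_{ij}\rangle,&a_i=a_j.\end{cases}$$

For $A=\operatorname{Diag}a$, set

$$\Delta H=\operatorname{Diag}(Q\operatorname{diag}H)+\mathcal A\circ H,\tag{2}$$

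$$R(B)=\n\nabla F(B)-\nabla F(A)-\Delta(B-A),\qquad S(B)=\langle\nabla F(B)-\nabla F(A),B-A\rangle.\tag{3}$$

We do not assume that $\Delta$ is the Hessian of $F$; this will follow in Section 4. The functions $r$ and $s$ are those of the introduction. When $Q$ is positive definite we write $\|h\|^2=\langle h,Qh\rangle$ and $\|v\|_*^2=\langle v,Q^{-1}v\rangle$.

**Definition 2.2** The function $f$ is *$(\varepsilon,L)$-regular at $a$* if $Q$ is positive definite and, for all $x\in\Omega$,

$$s(x)\ge0\quad\text{and}\quad\|r(x)\|_*\le\varepsilon\sqrt{s(x)}+Ls(x).$$

For the rest of this section, $f$ is $(\varepsilon,1)$-regular at $a$, with $0\le\varepsilon\le1$.

**Lemma 2.3** *For $x\in\Omega$, both $\|x-a\|$ and $\|\nabla f(x)-y\|_*$ are at most $2\sqrt{s(x)}+s(x)$.*

**Proof.** Put $u=x-a$ and $v=\nabla f(x)-y=Qu+r$. Then $\|u\|^2=s-\langle r,u\rangle$ and $\|v\|_*^2=s+\langle r,Q^{-1}v\rangle$. So each of the two norms $X$ satisfies $X^2\le s+\|r\|_*X$, which gives $X\le\sqrt s+\|r\|_*$. ■

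**Lemma 2.4** *Let $i\ne j$. Then $\mathcal A_{ij}>0$. Put $m_{ij}=\sqrt{\mathcal A_{ij}}$ and $\rho_{ij}=m_{ij}|a_i-a_j|$. Omitting the subscripts $ij$, we have*

$$\|Qe-m^2e\|_*\le2m(\varepsilon+\rho),\qquad\|e\|\le3m(1+\rho),\qquad\|e\|_*\le3(1+\rho)/m.$$

*If $\rho\le1$, then also $\|e\|\ge m/3$ and $\|e\|_*\ge1/(3m)$.*

**Proof.** Let $P$ transpose $i$ and $j$. If $a_i=a_j$, then $PQ=QP$. Hence $Qe=\mathcal A_{ij}e$, and positivity and the upper bounds are immediate.

Otherwise put $\delta=a_i-a_j$. Then

$$Pa-a=-\delta e,\qquad Py-y=-\delta\mathcal A_{ij}e,\qquad s(Pa)=2\delta^2\mathcal A_{ij}.$$

Since $Pa\ne a$, Lemma 2.3 gives $s(Pa)>0$. The upper bounds are Definition 2.2 and Lemma 2.3 at $Pa$, divided by $|\delta|=\rho/m$. In both cases the lower bounds follow from $\|e\|\,\|e\|_*\ge2$. ■

We put $\rho_{ii}=0$. The lemma shows that $\Delta$ is positive definite. Its norm and dual norm are

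$$\|H\|^2=\|\operatorname{diag}H\|^2+\sum_{i\ne j}m_{ij}^2H_{ij}^2,\qquad\|K\|_*^2=\|\operatorname{diag}K\|_*^2+\sum_{i\ne j}K_{ij}^2/m_{ij}^2.\tag{4}$$

The weights in (4) vary slowly along each row.

**Lemma 2.5** *Positive numbers $m_{ii}$ can be chosen so that, for all $i,j,l$,*

$$m_{ij}/m_{il}\le1+24(\varepsilon+\rho_{jl}).$$

**Proof.** We may assume $n\ge2$. For distinct $i,j,l$ put $\kappa=|\mathcal A_{ij}-\mathcal A_{il}|/(m_{ij}m_{il})$, so that $m_{ij}/m_{il}\le1+\kappa$. Since $\langle e_{ij},e_{il}\rangle=1$ and $Q$ is symmetric,

$$\mathcal A_{ij}-\mathcal A_{il}=\langle e_{il},\mathcal A_{ij}e_{ij}-Qe_{ij}\rangle-\langle e_{ij},\mathcal A_{il}e_{il}-Qe_{il}\rangle.$$

Lemma 2.4 therefore gives

$$\kappa\le12(\varepsilon+\rho_{ij}+\rho_{il}+\rho_{ij}\rho_{il}).\tag{5}$$

With $\theta_j=1+12(\varepsilon+\rho_{ij})$, this implies $m_{ij}/m_{il}\le\theta_j\theta_l$. Choose $m_{ii}=\max_{j\ne i}m_{ij}/\theta_j$. Then $m_{ij}/\theta_j\le m_{ii}\le\theta_jm_{ij}$ for all $j\ne i$, which proves the claim when $j=i$ or $l=i$.

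It remains to show $\kappa\le24(\varepsilon+\rho_{jl})$ for distinct indices.

**Case I.** Two of $a_i,a_j,a_l$ coincide. If $a_j=a_l$, then $\kappa=0$. Otherwise $\{\rho_{ij},\rho_{il}\}=\{0,\rho_{jl}\}$, and (5) suffices.

**Case II.** The three values are distinct. The quantity

$$\alpha=|(a_i-a_j)(y_i-y_l)-(a_i-a_l)(y_i-y_j)|=\kappa\rho_{ij}\rho_{il}$$

is symmetric in the three indices. Order them by the value of $a$. Let $\delta_1,\delta_2$ and $\gamma_1,\gamma_2$ be the successive gaps in $a$ and in $y$, all of which are positive. The three values of $\rho$, and $\alpha$, are given by

$$\rho_1^2=\delta_1\gamma_1,\quad\rho_2^2=\delta_2\gamma_2,\quad\rho_3^2=(\delta_1+\delta_2)(\gamma_1+\gamma_2),\quad\alpha=|\delta_1\gamma_2-\delta_2\gamma_1|.\tag{6}$$

Hence $\rho_1+\rho_2\le\rho_3$ and $\alpha\le\rho_3^2$. Applying (5) at the middle index gives $\alpha\le12\rho_1\rho_2(\varepsilon+\rho_3+\rho_1\rho_2)$. Use this bound if $\rho_1\rho_2\le\rho_3$, and use $\alpha\le\rho_3^2$ otherwise. Either way,

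$$\alpha\le24\rho_1\rho_2(\varepsilon+\rho_3)\le24\rho_{ij}\rho_{il}(\varepsilon+\rho_{jl}).\qquad■$$

We now compare $A$ with a matrix $B\in\lambda^{-1}(\Omega)$. Write $B=U(\operatorname{Diag}x)U^T$, ordering the eigenvalues so that $s(x)\le s(Px)$ for every $P$. Put $z=\nabla f(x)$ and

$$p_{ij}=m_{ij}(x_i-x_j),\qquad\eta_{ij}=\frac{z_i-z_j}{m_{ij}}-p_{ij},\qquad M_i=\operatorname{Diag}(m_{i1},\dots,m_{in}).$$

By Birkhoff's theorem, the doubly stochastic matrix $(U_{ij}^2)$ is the mean $\mathbb EP$ of a random permutation matrix. The next lemma contains most of the work.

**Lemma 2.6** *With this notation:*

*(i) $S(B)=\mathbb E\,s(Px)\ge s(x)\ge0$ and $\operatorname{diag}R(B)=\mathbb E\,r(Px)$.*

*If moreover $S(B)\le t^2$, where $0<t\le1/24$, then:*

*(ii) $\sum_{i,j}U_{ij}^2\rho_{ij}^2\le Ct^2$.*

*(iii) $\sum_{i,j}U_{ij}^2p_{ij}^2\le Ct^2$ and $\sum_{i,j}U_{ij}^2\eta_{ij}^2\le C(\varepsilon+t)^2t^2$.*

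*(iv) For every $i$, both $M_iUM_i^{-1}$ and $M_i^{-1}UM_i$ are within $C(\varepsilon+t)$ of $U$ in operator norm.*

**Proof.**

(i) By Lemma 2.1, $\operatorname{diag}B=\mathbb EPx$ and $\operatorname{diag}\nabla F(B)=\mathbb EPz$. Also $\langle\nabla F(B),B\rangle=\langle Pz,Px\rangle$ for every $P$. Substitute these identities in (3).

(ii) Put $u=x-a$ and $v=z-y$. Part (i), Lemma 2.3 and regularity give

$$\|u\|\le3t,\qquad\|v\|_*\le3t,\qquad\|r(x)\|_*\le(\varepsilon+t)t.\tag{7}$$

If $(Px)_i=x_{\pi(i)}$, put $\sigma(P)=s(Pa)=\sum_i\rho_{i,\pi(i)}^2$. Note that $\sigma(P^T)=\sigma(P)$. Expanding the inner product gives

$$s(Px)=s(x)+\sigma(P)+\langle v,a-P^Ta\rangle+\langle u,y-P^Ty\rangle.$$

By (7) and Lemma 2.3 at $P^Ta$, the last two terms total at most $6t(2\sqrt\sigma+\sigma)\le\sigma/2+144t^2$ in absolute value. Therefore

$$\sigma(P)\le2s(Px)+288t^2,\qquad s(Px)\le\tfrac32\sigma(P)+145t^2.\tag{8}$$

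The sum in (ii) equals $\mathbb E\sigma(P)$, so the first inequality proves (ii).

(iii) Put $w_{ij}=p_{ij}^2+\eta_{ij}^2/(\varepsilon+t)^2$. We claim that every family $\mathcal M$ of disjoint pairs of indices satisfies

$$\sum_{\mathcal M}w_{ij}\le C\Big(t^2+\sum_{\mathcal M}\rho_{ij}^2\Big).\tag{9}$$

First take a single pair with $\rho>t$. By Lemma 2.4 and (7),

$$|p|\le\rho+m\|e\|_*\|u\|\le C\rho.$$

Since $y_i-y_j=m^2(a_i-a_j)$, we have $m\eta=\langle e,r(x)\rangle+\langle Qe-m^2e,u\rangle$. Hence

$$|\eta|\le3(1+\rho)(\varepsilon+t)t+6t(\varepsilon+\rho)\le C(\varepsilon+t)\rho.$$

Thus $w\le C\rho^2$ for such a pair.

Next take a family $\mathcal G$ of disjoint pairs with $\sum_{\mathcal G}\rho_{ij}^2\le2t^2$. For $T\subset\mathcal G$, let $P_T$ transpose the pairs in $T$. Then $\sigma(P_T)\le4t^2$, so (8) gives $s(P_Tx)\le Ct^2$. By Lemma 2.3, regularity and (7), the vectors

$$x-P_Tx=\sum_T(x_i-x_j)e_{ij},$$

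$$r(x)-r(P_Tx)=\sum_T\Big(m_{ij}\eta_{ij}e_{ij}-(x_i-x_j)(Qe_{ij}-m_{ij}^2e_{ij})\Big)$$

have norm at most $Ct$ and dual norm at most $C(\varepsilon+t)t$, respectively.

If every subsum of a family of vectors in a Euclidean space has norm at most $K$, then the squared norms of the vectors sum to at most $4K^2$. This follows by averaging over choices of signs. Applied to the first family, with $\|e\|\ge m/3$, it gives $\sum_{\mathcal G}p_{ij}^2\le Ct^2$. Applied to the second, with $\|e\|_*\ge1/(3m)$ and the first bound of Lemma 2.4, it gives

$$\sum_{\mathcal G}\eta_{ij}^2\le C(\varepsilon+t)^2t^2+C(\varepsilon+t)^2\sum_{\mathcal G}p_{ij}^2.$$

So $\sum_{\mathcal G}w_{ij}\le Ct^2$. The pairs of $\mathcal M$ with $\rho\le t$ can be divided into such families, all but one of which satisfy $\sum\rho_{ij}^2\ge t^2$. This proves (9).

For a permutation $\pi$, the pairs $\{i,\pi(i)\}$ with $\pi(i)\ne i$, counted with multiplicity, split into three families of disjoint pairs. Hence $\sum_iw_{i,\pi(i)}\le C(t^2+\sigma(P))$. Take expectations and use (ii).

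(iv) Fix $i$, and write $M=M_i$ and $q=1+48(\varepsilon+t)$. Partition the indices into the classes $J_k=\{j:q^k\le m_{ij}<q^{k+1}\}$, $k\in\mathbb Z$. Write $U=U_{-1}+U_0+U_1+U'$, where $U_d$ consists of the blocks of $U$ in positions $J_{k+d}\times J_k$.

The blocks of $U_d$ occupy disjoint rows and columns, so $|U_d|_{\rm op}\le1$. Let $N$ be the diagonal matrix with entries $m_{ij}/q^k$ for $j\in J_k$. Then

$$M^{\pm1}U_dM^{\mp1}=q^{\pm d}N^{\pm1}U_dN^{\mp1},\qquad|N^{\pm1}-I|_{\rm op}\le q-1.$$

So conjugation changes each $U_d$ by at most $C(\varepsilon+t)$.

If $U'_{jl}\ne0$, one of the ratios of $m_{ij}$ and $m_{il}$ exceeds $q$. Lemma 2.5 then forces $\rho_{jl}>\varepsilon$, and shows that both ratios are within $48\rho_{jl}$ of $1$. By (ii), conjugation changes $U'$ by at most $Ct$ in Frobenius norm. ■

## 3 The remainder in the Hessian norm

We begin with a diagonal matrix and $L=1$.

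**Theorem 3.1** *Let $f$ be $(\varepsilon,1)$-regular at $a$, with $0\le\varepsilon\le1$, and let $A=\operatorname{Diag}a$. If $\lambda(B)\in\Omega$ and $S(B)\le t^2$, where $0<t\le1/24$, then*

$$\|R(B)\|_*\le C(\varepsilon+t)t.$$

**Proof.** By Lemma 2.6(i) and Jensen's inequality,

$$\|\operatorname{diag}R(B)\|_*\le\mathbb E\big(\varepsilon\sqrt{s(Px)}+s(Px)\big)\le(\varepsilon+t)t.$$

For the off-diagonal entries, fix a row $i$. Put $M=M_i$, and define the vectors $p^i=(U_{ij}p_{ij})_j$ and $\eta^i=(U_{ij}\eta_{ij})_j$. Distinct rows of $U$ are orthogonal, so for $l\ne i$,

$$B_{il}=-\sum_jU_{lj}U_{ij}(x_i-x_j),\qquad\nabla F(B)_{il}=-\sum_jU_{lj}U_{ij}(z_i-z_j).$$

Since $R(B)_{il}=\nabla F(B)_{il}-m_{il}^2B_{il}$, the number $-R(B)_{il}/m_{il}$ is the $l$-th entry of

$$\big(M^{-1}UM-MUM^{-1}\big)p^i+M^{-1}UM\,\eta^i .$$

By Lemma 2.6(iv),

$$\sum_{l\ne i}R(B)_{il}^2/m_{il}^2\le C(\varepsilon+t)^2|p^i|^2+C|\eta^i|^2.$$

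Sum over $i$, and apply Lemma 2.6(iii) and (4). ■

For a general matrix $A$, choose an orthogonal $W$ with $A=W(\operatorname{Diag}a)W^T$ and $a=\lambda(A)$. Put

$$\Delta_AH=W\,\Delta(W^THW)\,W^T .$$

This is the Hessian formula of [10]. Define $R=R_A$ and $S$ by (3), with $\Delta_A$ in place of $\Delta$, and use the norm and dual norm of $\Delta_A$. Our main result follows.

**Theorem 3.2** *There is an absolute constant $C$ with the following property. Let $f$ be $(\varepsilon,L)$-regular at $\lambda(A)$, where $0\le\varepsilon\le1$ and $L\ge0$. Then $\Delta_A$ is positive definite, $S\ge0$ on $\lambda^{-1}(\Omega)$, and*

$$\|\nabla F(B)-\nabla F(A)-\Delta_A(B-A)\|_*\le C\big(\varepsilon\sqrt{S(B)}+LS(B)\big)$$

*whenever $\lambda(B)\in\Omega$ and $L\sqrt{S(B)}\le1/24$.*

*Conversely, for $B=W(\operatorname{Diag}x)W^T$ we have $S(B)=s(x)$ and $\|R(B)\|_*=\|r(x)\|_*$. So any bound of this kind for $F$ restricts to the same bound for $f$.*

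**Proof.** Conjugation by $W$ reduces the theorem to $A=\operatorname{Diag}a$. The converse is then immediate from (2)–(4).

If $L>0$, replace $f$ by $L^2f$. This multiplies $s$ and $S$ by $L^2$, and multiplies $\|r\|_*$ and $\|R\|_*$ by $L$. The new function is $(\varepsilon,1)$-regular, so Lemmas 2.4 and 2.6(i) give the positivity statements. Theorem 3.1 gives the estimate, with $t=L\sqrt{S(B)}$, or with $t\downarrow0$ if $S(B)=0$. The case $L=0$ follows by letting $L\downarrow0$. ■

For convex functions, a hypothesis on the unit ball of the Hessian norm is enough.

**Corollary 3.3** *There is an absolute constant $c>0$ with the following property. Let $\Omega$ and $f$ be convex, and let $Q$ be positive definite at $a=\lambda(A)$. Let $\omega$ be a modulus with $\omega(1)\le c$, and suppose that*

$$a+h\in\Omega\quad\text{and}\quad\|r(a+h)\|_*\le\omega(\|h\|)\|h\|\qquad\text{for }\|h\|<1.$$

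*Then, for $\|H\|\le c$, we have $\lambda(A+H)\in\Omega$ and*

$$\|R(A+H)\|_*\le C\big(\omega(\|H\|)+\|H\|\big)\|H\|.$$

**Proof.** Take $c\le1/2$ and $0<t\le c$. Put $u=x-a$ and $v=\nabla f(x)-y$. If $\|u\|\le1/2$, then $s\ge\|u\|^2/2$, and (1) gives $\|r\|_*\le2\omega(t)(\sqrt s+s/t)$.

If $\|u\|>1/2$, monotonicity of $\nabla f$ along $[a,x]$ gives $s\ge\|u\|/4$. For $\|h\|=1/2$ we have $\|\nabla f(a+h)-y\|_*\le1$. Monotonicity between $x$ and $a+h$ therefore gives

$$\langle v,h\rangle\le s+\|u-h\|\le9s.$$

Hence $\|r\|_*\le\|v\|_*+\|u\|\le22s$. So $f$ is $(2\omega(t),\,22+2\omega(t)/t)$-regular at $a$.

Let $H\ne0$, $t=\|H\|$ and $B_\theta=A+\theta H$ for $0\le\theta\le1$. Suppose that $\lambda(B_\theta)\in\Omega$ and $S(B_\theta)\le4t^2$. For small $c$, Theorem 3.2 gives $\|R(B_\theta)\|_*\le C(\omega(t)+t)t$, and so

$$S(B_\theta)=\theta^2t^2+\theta\langle R(B_\theta),H\rangle\le2t^2.$$

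By Lemma 2.6(i), some ordering $x$ of the eigenvalues of $B_\theta$ has $s(x)\le2t^2<1/8$, so $\|x-a\|\le1/2$. The eigenvalues thus stay in a compact subset of $\Omega$. The function $S$ is continuous, because $F$ is convex [3] and differentiable. Our supposition therefore persists from $\theta=0$ to $\theta=1$. ■

## 4 Euclidean rates and continuity of the Hessian

In this section no positivity is assumed.

**Theorem 4.1** *Let $f$ be twice differentiable at $a=\lambda(A)$. Suppose that, for some $\varepsilon,L\ge0$,*

$$|r(x)|\le\varepsilon|x-a|+L|x-a|^2\qquad(x\in\Omega).\tag{10}$$

*Then*

$$|R_A(B)|\le C\big(\varepsilon|B-A|+L|B-A|^2\big)\qquad(\lambda(B)\in\Omega).$$

*In particular, if $|r(x)|\le\omega(|x-a|)|x-a|$ on $\Omega$ for a modulus $\omega$, then $|R_A(B)|\le C\omega(|B-A|)|B-A|$.*

**Proof.** Fix $B\ne A$. We may shrink $\Omega$ to a bounded symmetric open set containing $a$ and $\lambda(B)$. Replace $f$ by $f+\Lambda|x|^2/2$, which changes neither $r$ nor $R$. For large $\Lambda$, the new function satisfies

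$$Q\succeq\tfrac\Lambda2I,\qquad s(x)\ge\tfrac\Lambda2|x-a|^2,\qquad\Delta_A\preceq2\Lambda I,\qquad S(B)\le2\Lambda|B-A|^2.$$

It is therefore $(2\varepsilon/\Lambda,\,(2/\Lambda)^{3/2}L)$-regular at $a$. For large $\Lambda$, both smallness conditions of Theorem 3.2 hold. That theorem, with $|R|\le\sqrt{2\Lambda}\,\|R\|_*$, gives the estimate. The last assertion follows from (1) with $t=|B-A|$. ■

**Corollary 4.2**

*(i) (Lewis–Sendov [10].) The function $F$ is twice differentiable at $A$ if and only if $f$ is twice differentiable at $\lambda(A)$, and then $\nabla^2F(A)=\Delta_A$. The same equivalence holds for twice continuous differentiability at these points.*

*(ii) If $\Omega=\mathbb R^n$ and $|\nabla^2f(x)-\nabla^2f(x')|_{\rm op}\le\omega(|x-x'|)$ for a modulus $\omega$ and all $x,x'$, then*

$$|\nabla^2F(A)-\nabla^2F(A')|_{\rm op}\le C\omega(|A-A'|).$$

**Proof.** Necessity in (i) follows by restriction. For sufficiency, shrink $\Omega$ so that both $\Omega$ and $\nabla f$ are bounded. For each $\varepsilon>0$, inequality (10) then holds with some $L$. Hence $R_A(B)=o(|B-A|)$.

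For the remaining statements, use the identity

$$(\Delta_A-\Delta_{A'})H=R_{A'}(A'+H)-R_A(A'+H)+R_A(A')$$

with $|H|=|A-A'|$. Together with Theorem 4.1 it proves (ii). Finally, suppose $\nabla^2f$ exists near $a$ and is continuous at $a$. For each $\varepsilon>0$, inequality (10) holds with a single $L$ at all base points sufficiently near $a$. So $|\Delta_A-\Delta_{A'}|_{\rm op}\le C(\varepsilon+L|A-A'|)$ for $A'$ near $A$. ■

## 5 Self-concordant spectral functions

Let $\Omega$ be convex. We call $f\in C^3(\Omega)$ *self-concordant* if its Hessian is positive definite, it tends to $+\infty$ at every boundary point of $\Omega$, and

$$|D^3f(x)[h,h,h]|\le2\langle h,\nabla^2f(x)h\rangle^{3/2}\qquad\text{for all }x,h.$$

It is a *barrier with parameter $\vartheta$* if also $\langle\nabla f,(\nabla^2f)^{-1}\nabla f\rangle\le\vartheta$ on $\Omega$. The displayed inequality implies $|D^3f(x)[h_1,h_2,h_3]|\le2\|h_1\|\|h_2\|\|h_3\|$ in the Hessian norm at $x$ [12].

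**Lemma 5.1** *A self-concordant function is $(0,1)$-regular at every point of its domain.*

**Proof.** Fix $x$, and regard $Q$, $r$, $s$ and the norms as functions of the base point $a$. Put

$$u=x-a,\qquad v=\nabla f(x)-\nabla f(a),\qquad w=v+Qu.$$

Then $r=v-Qu$, $s\ge0$, and

$$\|w\|_*^2=\|r\|_*^2+4s.\tag{11}$$

Move the base point by the equation $\dot a=Q^{-1}w$. Then $\dot s=-\|w\|_*^2\le-4s$ and $\dot r=-\dot Qu$. Since $2u+Q^{-1}r=Q^{-1}w$, we obtain

$$\Big|\frac d{d\theta}\|r\|_*^2\Big|=\big|D^3f(a)[\dot a,Q^{-1}r,Q^{-1}w]\big|\le2\|r\|_*\|w\|_*^2.$$

So along the trajectory $\|r\|_*$ changes by no more than $s$ decreases.

By convexity, $s\ge f(a)-f(x)-\langle\nabla f(x),a-x\rangle$. The right side is a closed convex function of $a$ with unique minimizer $x$, so its sublevel sets are compact in $\Omega$. The trajectory therefore exists for all positive times and tends to $x$, where $r=0$ and $s=0$. Hence $\|r\|_*\le s$ at its starting point. ■

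Combined with Theorem 3.2, this lemma already bounds $D^3F$ by an absolute constant in the Hessian norm. A direct calculation gives an explicit value.

**Theorem 5.2** *If $f$ is symmetric and self-concordant, then $11(f\circ\lambda)$ is self-concordant, for every $n$. If $f$ is a barrier with parameter $\vartheta$, then $11(f\circ\lambda)$ is a barrier for $\lambda^{-1}(\Omega)$ with parameter $11\vartheta$. When $n=2$, the number $11$ may be replaced by $2$.*

**Proof.** The function $F$ and its domain are convex [3], and $F$ is $C^3$ because $f$ is [17], [5]. It tends to $+\infty$ at the boundary, and its Hessian is positive definite by Lemma 5.1, Theorem 3.2 and Corollary 4.2. By (4), $\|\nabla F(A)\|_*=\|\nabla f(a)\|_*$, which gives the barrier parameter.

By continuity and invariance, it suffices to bound $D^3F$ at $A=\operatorname{Diag}a$ with distinct $a_i$. Put $h=\operatorname{diag}H$. The perturbation series for a simple eigenvalue of $A+\theta H$ [8] begins

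$$a_i+\theta h_i+\theta^2\sum_{j\ne i}\frac{H_{ij}^2}{a_i-a_j}+\theta^3\Big(\sum_{j,l\ne i}\frac{H_{ij}H_{jl}H_{li}}{(a_i-a_j)(a_i-a_l)}-h_i\sum_{j\ne i}\frac{H_{ij}^2}{(a_i-a_j)^2}\Big).$$

Substituting in $f$ gives

$$\begin{aligned}D^3F(A)[H,H,H]={}&D^3f(a)[h,h,h]+3\sum_{i\ne j}\frac{\langle h,Qe_{ij}-\mathcal A_{ij}e_{ij}\rangle}{a_i-a_j}H_{ij}^2\\&+2\sum_{i,j,l\ \text{distinct}}\frac{\mathcal A_{ij}-\mathcal A_{jl}}{a_i-a_l}H_{ij}H_{jl}H_{li}.\end{aligned}\tag{12}$$

Let $V$ have entries $m_{ij}|H_{ij}|$ off the diagonal and zeros on it. Put $\xi=\|h\|$ and $b=|V|$, so that $\|H\|^2=\xi^2+b^2$. The first term of (12) is at most $2\xi^3$ in absolute value. Lemma 5.1, applied to a transposition of $a$, gives

$$\|Qe_{ij}-\mathcal A_{ij}e_{ij}\|_*\le2|a_i-a_j|\mathcal A_{ij}.$$

So the second term is at most $6\xi b^2$ in absolute value.

For the third term, use the notation (6). The divided difference in (12) has absolute value $m_{ij}m_{jl}m_{li}\,\alpha/(\rho_1\rho_2\rho_3)$. We claim that

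$$\alpha\le2\sqrt2\,\rho_1\rho_2\rho_3.\tag{13}$$

For $k=1,2$, let $u_k,v_k,r_k,w_k$ be the vectors in the proof of Lemma 5.1, with $x$ obtained from $a$ by transposing the pair that defines $\rho_k$. That lemma and (11) give $\|r_k\|_*\le2\rho_k^2$ and $\|w_k\|_*\le2\rho_k\sqrt{\rho_k^2+2}$. Moreover,

$$2\alpha=2|\langle u_1,v_2\rangle-\langle u_2,v_1\rangle|=|\langle w_1,Q^{-1}r_2\rangle-\langle w_2,Q^{-1}r_1\rangle|.$$

Therefore

$$\kappa:=\frac{\alpha}{\rho_1\rho_2}\le2\beta,\qquad\text{where }\ \beta=\rho_2\sqrt{\rho_1^2+2}+\rho_1\sqrt{\rho_2^2+2}.$$

Put $\Theta(\tau)=\rho_1^2+\rho_2^2+\rho_1\rho_2\sqrt{\tau^2+4}$. By (6), $\rho_3^2=\Theta(\kappa)$. Squaring shows that

$$\sqrt{\beta^2+4}=\rho_1\rho_2+\sqrt{(\rho_1^2+2)(\rho_2^2+2)},$$

and hence that $\beta^2=2\Theta(\beta)$. Both $\Theta(\tau)$ and $\tau^2/\Theta(\tau)$ increase for $\tau\ge0$, so

$$\frac{\kappa^2}{\rho_3^2}\le\frac{4\beta^2}{\Theta(2\beta)}\le\frac{4\beta^2}{\Theta(\beta)}=8.$$

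This proves (13). The third term of (12) is thus at most $4\sqrt2\operatorname{tr}V^3\le4\sqrt2\,b^3$ in absolute value. Altogether,

$$|D^3F(A)[H,H,H]|\le2\big(\xi^3+3\xi b^2+2\sqrt2\,b^3\big).$$

On the quarter circle $\xi^2+b^2=1$, the bracket is largest at $b/\xi=\sqrt2+\sqrt3$. Its square there is $6+2\sqrt6<11$, so $11F$ is self-concordant. When $n=2$ the third term is absent, and the maximum of $\xi^3+3\xi b^2$ is $\sqrt2$. ■

## 6 Example and Question

We show that the factor $2$ for $n=2$ cannot be lowered, even for barriers.

Call a self-concordant function *strict* if its defining inequality is strict for all $x$ and all $h\ne0$. Let $g$ be smooth and strict. Let $T$ be a cubic form that satisfies the same strict inequality relative to $\nabla^2g(x_0)$. We can change $D^3g(x_0)$ to $T$ while keeping $g$ strict, as follows.

Let $\psi$ be the homogeneous cubic with $D^3\psi=T-D^3g(x_0)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Replace $g(x_0+h)$ by

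$$g(x_0+h)+\chi\big(N^{-1}\log(1/|h|)\big)\psi(h).$$

The change is supported in $|h|\le e^{-N}$ and is $O(e^{-N})$ in $C^2$. It leaves the first two derivatives at $x_0$ unchanged. On its support, the new third derivative is within $O(1/N)$ of a convex combination of $D^3g(x_0)$ and $T$. So the new function is strict for large $N$.

Now take $n=2$, with coordinates $p=(x_1+x_2)/\sqrt2$ and $q=(x_1-x_2)/\sqrt2$. A symmetric function is a function $g(p,q)$ that is even in $q$. In orthonormal coordinates $(p,w)\in\mathbb R\times\mathbb R^2$ on $\mathbb S^2$, its spectral function is $F=g(p,|w|)$. Start from

$$g=-2\log\big(1-(p^2+q^2)/4\big).$$

This is a strict barrier with parameter $2$, and its Hessian at the origin is the identity.

Fix $0<\gamma<1$. First change the third derivative at the origin to the form $2\gamma(3pq^2-p^3)$, whose norm is $2\gamma$. Then, for a small $q_0>0$, change the third derivative at $(0,\pm q_0)$, symmetrically, to $2\gamma p^3$. The result is still a symmetric barrier with parameter $2$, because the gradient is small wherever the function has changed.

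On the line $(p,w)=(\theta,(q_0,\theta))$ we have $F=g\big(\theta,\sqrt{q_0^2+\theta^2}\big)$. Its second and third derivatives at $\theta=0$ are

$$g_{pp}+g_q/q_0\qquad\text{and}\qquad g_{ppp}+3g_{pq}/q_0,$$

evaluated at $(0,q_0)$. As $q_0\downarrow0$, these tend to $2$ and $8\gamma$. If $\mu F$ is self-concordant for all these examples, then $8\gamma\mu\le2(2\mu)^{3/2}$. Letting $\gamma\uparrow1$ gives $\mu\ge2$.

So a symmetric self-concordant barrier need not have a self-concordant spectral function. Letting $B\to A$ in Theorem 3.2, the same examples show that the constant there is at least $\sqrt2$. We have not determined the best factor in higher dimensions.

**Question 6.1** *What is the least $\mu$ such that $\mu(f\circ\lambda)$ is self-concordant for every $n$ and every symmetric self-concordant $f$? The results above give $2\le\mu\le6+2\sqrt6$.*

## References

[1] J.M. BALL. Differentiability properties of symmetric and isotropic functions. *Duke Mathematical Journal*, 51:699–728, 1984.

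[2] M. CARLSSON. Perturbation theory for Hermitian matrix-functions based on vector-fields. arXiv:1811.08358, 2018.

[3] C. DAVIS. All convex invariant functions of hermitian matrices. *Archiv der Mathematik*, 8:276–278, 1957.

[4] C. DING, E. SARABI, and S. WANG. Twice epi-differentiability of spectral functions and its applications. arXiv:2602.05357, 2026.

[5] Y. GRABOVSKY, O. HIJAB, and I. RIVIN. Differentiability of functions of matrices. arXiv:math/0310086, 2003.

[6] R. HILDEBRAND. The cross-ratio manifold: a model of centro-affine geometry. *International Electronic Journal of Geometry*, 4, 2011.

[7] A.J. HOFFMAN and H.W. WIELANDT. The variation of the spectrum of a normal matrix. *Duke Mathematical Journal*, 20:37–39, 1953.

[8] T. KATO. *Perturbation Theory for Linear Operators*. Springer-Verlag, New York, 1966.

[9] A.S. LEWIS. Derivatives of spectral functions. *Mathematics of Operations Research*, 21:576–588, 1996.

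[10] A.S. LEWIS and H.S. SENDOV. Twice differentiable spectral functions. *SIAM Journal on Matrix Analysis and Applications*, 23:368–386, 2001.

[11] A.S. LEWIS and H.S. SENDOV. Quadratic expansions of spectral functions. *Linear Algebra and its Applications*, 340:97–121, 2002.

[12] Y.E. NESTEROV and A.S. NEMIROVSKII. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[13] J. PEÑA and H.S. SENDOV. Spectral self-concordant functions in the space of two-by-two symmetric matrices. *Optimization*, 60, 2011.

[14] D. POTAPOV and F. SUKOCHEV. Fréchet differentiability of $\mathcal S^p$ norms. arXiv:1306.0362, 2013.

[15] H.S. SENDOV. The higher-order derivatives of spectral functions. *Linear Algebra and its Applications*, 424:240–281, 2007.

[16] M. ŠILHAVÝ. Differentiability properties of isotropic functions. *Duke Mathematical Journal*, 104:367–373, 2000.

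[17] J. SYLVESTER. On the differentiability of $O(n)$ invariant functions of symmetric matrices. *Duke Mathematical Journal*, 52:475–483, 1985.
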